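# A Gaussian shift gives a short proof of inference-time feature learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer softmax transformer, pretrained by one gradient step and a ridge regression, learns polynomial single-index models in context at a rate governed by the generative exponent. Nishikawa et al. (2025) proved this by multiplying and dividing Hermite series. We give a short, self-contained proof for the same model and algorithm. Softmax weights shift the mean of the Gaussian inputs, so the attention layer reduces to one function of one real variable. Three of its Taylor coefficients control both pretraining and inference. The proof needs less pretraining data and a smaller width than the original. One further paragraph lowers the required context length from $r^{3\mathrm{ge}(\sigma_*)/2}$ to $r^{\mathrm{ge}(\sigma_*)}$, up to logarithms, where $r$ is the dimension of the feature subspace.

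## 1 Introduction

In in-context learning (ICL), a model with frozen weights predicts the label of a query from examples placed in its prompt (Garg et al., 2022). A basic nonlinear test case is the single-index model $y\approx\sigma_*(\langle\beta,x\rangle)$, where each prompt has its own direction $\beta$ in a fixed $r$-dimensional subspace of $\mathbb R^d$. Oko et al. (2024) showed that a pretrained transformer solves this problem with $r^{\Theta(\deg\sigma_*)}$ examples.

**Inference-Time Feature Learning.** Nishikawa et al. (2025, Theorem 1) replaced the degree by the generative exponent $\mathrm{ge}(\sigma_*)\le2$. Their proof expands the numerator and denominator of the softmax, and the gradients of both, in Hermite series. It then finds the dominant term in products and quotients of these four series. A network construction and a Rademacher complexity bound complete the argument.

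**Q1:** *Can the theorem be proved without these expansions?*

**Sample Complexity of Feature Learning.** The signal in the attention output has size about $r^{-\mathrm{ge}(\sigma_*)/2}$, so $r^{\mathrm{ge}(\sigma_*)}$ examples should resolve it. The theorem asks for $r^{3\mathrm{ge}(\sigma_*)/2}$.

**Q2:** *Does the same trained network succeed with the shorter context?*

### 1.1 Our Contributions

The answer to both questions is yes.

**Theorem 1** (informal). *The optimization and inference guarantees of Nishikawa et al. hold for every polynomial link and every $r\le d$, under weaker conditions on the width, the initialization and the pretraining data.*

- One scalar function $G$ describes both the attention output and its gradient. The value $G(0)$ decides which neurons are active at initialization. The derivative $G^{(\mathrm{ie})}(0)$ drives pretraining, and $G^{(\mathrm{ge})}(0)$ extracts the feature.
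- The MLP has a scalar input. Generalization therefore follows from the variance of an empirical distribution function.
- The proof imports no result from the learning theory literature. It uses Taylor's theorem, Gaussian tail bounds, and the inequalities of Markov, Hoeffding and Cauchy–Schwarz.

Corollary 6 answers Q2 and is not needed for Theorem 1.

### 1.2 Related Work

**In-Context Learning of Single-Index Models.** We know of no proof of the theorem other than the original, and we keep its plan: learn the subspace, extract the feature, fit the link, and change the context length. Several devices also come from Nishikawa et al.: the polylogarithmic temperature, label truncation, the choice $\lambda_1=1/\eta_1$, positivity of the initial attention output, and a comparison network built on a short interval.

Kuwataka & Suzuki (2025) add test-time training to this model, and Oh et al. (2025) treat Mamba. Gu et al. (2026) obtain a linear context-length scaling for linear attention with a nonlinear readout, assuming information exponent one and infinite pretraining.

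**Attention on Gaussian Inputs.** That exponential weights shift a Gaussian is the classical Cameron–Martin formula. It makes softmax attention affine on Gaussian tokens (Castin et al., 2025). Boursier & Boyer (2025) compare finite and infinite prompts through concentration of outputs and gradients for sub-Gaussian tokens. We take the same viewpoint, but our labels need not be sub-Gaussian and our limit is nonlinear. Equation (B.6) of Nishikawa et al. is, in effect, a power series form of the shift identity. The simplification comes from leaving it unexpanded.

## 2 Preliminaries

**Notations.** Write $L=\log d$. The variable $Z$ is standard normal with density $\varphi$, and $\mathrm{He}_i$ is the monic Hermite polynomial of degree $i$. Asymptotics are as $d\to\infty$, uniformly in $r$, and a tilde hides powers of $L$.

### 2.1 In-Context Learning

A prompt consists of examples $(x_i,y_i)_{i\le N}$ and a query $x$, whose label is $y$. Pretraining uses two independent batches of $T_1$ and $T_2$ labeled prompts of length $N_{\rm pt}$. We write $\widehat{\mathbb E}_1$ and $\widehat{\mathbb E}_2$ for averages over these batches. Test prompts have length $N_{\rm test}$. As in Nishikawa et al. (Section 2.1), all four sizes are at most a fixed power of $d$.

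### 2.2 Single-Index Models

**Definition 2.** The *information exponent* (Ben Arous et al., 2021) is $\mathrm{ie}(f)=\min\{i\ge1:\mathbb E[f(Z)\mathrm{He}_i(Z)]\ne0\}$. The *generative exponent* $\mathrm{ge}(f)$ (Damian et al., 2024) is the least information exponent of a square-integrable function of $f$.

We abbreviate
$$D=\deg(\sigma_*),\qquad k=\mathrm{ie}(\sigma_*),\qquad \ell=\mathrm{ge}(\sigma_*),\qquad c_k=\mathbb E[\sigma_*(Z)\mathrm{He}_k(Z)]\neq0 .$$

**Lemma 3.** *Let $\sigma_*$ be a nonconstant polynomial. Then $\ell=2$ if $\sigma_*$ is even, and $\ell=1$ otherwise. Moreover, $\mathbb E[\sigma_*(Z)^j\mathrm{He}_\ell(Z)]\ne0$ for some $j\ge1$.*

This fact is due to Lee et al. (2024, Proposition 6). Appendix F proves it in a few lines, with no claim of novelty.

## 3 Problem Setting

### 3.1 Task Setup

**Assumption 4.** The link $\sigma_*$ is a fixed polynomial with $\mathbb E\sigma_*(Z)=0$ and $\mathbb E\sigma_*(Z)^2=1$. Each prompt draws $\beta$ uniformly from the unit sphere of a fixed $r$-dimensional subspace, whose orthogonal projector is $P$. Inputs are independent $\mathcal N(0,I_d)$ vectors. Labels are
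$$y_i=\sigma_*(\langle\beta,x_i\rangle)+\zeta_i,\qquad y=\sigma_*(z)+\zeta,\qquad z:=\langle\beta,x\rangle,$$
with independent noises uniform on $\{\pm\tau\}$ and $\tau=O(1)$.

### 3.2 Student Model and Pretraining Algorithm

**Student Model.** With $\sigma(t)=\max(t,0)$, the transformer in equation (3.2) of Nishikawa et al. is
$$f_{\rm TF}=\sum_{j=1}^m a_j\sigma(v_jg+b_j),\qquad g=\widehat G(\Gamma x/\rho),\qquad 
\widehat G(u)=\frac{\sum_i y_i\,e^{y_i/\rho+\langle u,x_i\rangle}}{\sum_i e^{y_i/\rho+\langle u,x_i\rangle}} .$$
We use their range of temperatures: $\rho=\Theta(L^{C_\rho})$ for any constant $C_\rho\ge D/2+1$.

**Pretraining Algorithm.** Let $\mathcal L_i=\frac12\widehat{\mathbb E}_i(f_{\rm TF}-y)^2$.

> **Algorithm 1** (Nishikawa et al.)
>
> *Initialization.* Set $\Gamma=I_d/\sqrt d$, $v\sim\mathrm{Unif}\{\pm1\}^m$, $b=0$ and $a=\alpha\mathbf 1$.
>
> *Stage I.* Set $\Gamma^*=\Gamma-\eta_1(\nabla_\Gamma\mathcal L_1+\lambda_1\Gamma)$.
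>
> *Stage II.* Keep $\Gamma^*$ and $v$, and redraw the $b_j$ independently from $\mathrm{Unif}[-1,1]$. Set $a^*=\arg\min_a\{\mathcal L_2+\frac{\lambda_2}2\|a\|^2\}$.

The original also lists a rate $\eta_2$, which no step uses.

## 4 Main Result: Feature Learning at Inference Time

### 4.1 Main Theorem

**Theorem 1.** *Under Assumption 4 there is a constant $C$ with the following property. Let $1\le r\le d$, and suppose that*
$$m\ge r^{\ell/2}L^C,\qquad 0<\alpha\le m^{-1}r^{-1}d^{-k/2}L^{-C},$$
$$T_1\ge r^2d^kL^C,\qquad N_{\rm pt}\ge r^2d^{k+1}L^C,\qquad T_2\ge r^{3\ell/2}L^C .$$
*Then there are deterministic $\eta_1,\lambda_1,\lambda_2>0$ for which the output of Algorithm 1 satisfies the following with probability $1-o(1)$, hence at least $0.99$ for large $d$.*

1. *(Optimization) $\widehat{\mathbb E}_2|f_{\rm TF}-\sigma_*(z)|=o(1)$ and $\|a^*\|=\tilde O(r^{3\ell/4}m^{-1/2})$.*
2. *(Inference-time sample complexity) On a fresh prompt of any length $N_{\rm test}\ge r^{3\ell/2}L^C$, we have $\mathbb E|f_{\rm TF}-\sigma_*(z)|=o(1)$.*

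**Remark 5.** The original statement measures both errors against $y$ and calls them $o_d(1)$. With a noisy query label this must mean excess error. Indeed, $\mathbb E|c-\zeta|\ge\tau$ for every $c$, and Appendix D of that paper obtains $\tau+o_d(1)$. By the triangle inequality, Theorem 1 makes both errors against $y$ equal to $\tau+o(1)$. It gives the printed statement literally if $\tau=o(1)$ or if query labels are noiseless. The proof below covers the latter case without change.

### 4.2 Implications of the Main Theorem

**Corollary 6.** *With the same hyperparameters, and still with probability $1-o(1)$, part 2 holds for every $N_{\rm test}\ge r^{\ell}L^C$.*

Thus $\tilde O(r)$ examples suffice for every link that is not even. For $\sigma_*\propto\mathrm{He}_3$ and $r=d$, the bound falls from $\tilde O(d^{3/2})$ to $\tilde O(d)$.

### 4.3 Comparison Against Prior Work

The original hypotheses imply ours. The table omits logarithmic factors.

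| | Nishikawa et al. | This work |
|---|---|---|
| $m$ at least | $r^{2\ell}$ | $r^{\ell/2}$ |
| $\alpha m$ at most | $r^{-1}d^{-(k+1)/2}$ | $r^{-1}d^{-k/2}$ |
| $T_1$ at least | $r^2d^{k+2}$ | $r^2d^k$ |
| $N_{\rm pt}$ at least | $r^2d^{k+2}$ | $r^2d^{k+1}$ |
| $T_2$ at least | $r^{3\ell/2}$ | $r^{3\ell/2}$ |
| $N_{\rm test}$ at least | $r^{3\ell/2}$ | $r^\ell$ |

The proof is simpler in three places.

**(i) No series manipulation.** Their Lemmas 19 and 20 compute the attention gradient from four series. Here it is the chain rule applied to $G(\langle\beta,u\rangle)$. Their Proposition 11 becomes a Taylor expansion of order at most two.

**(ii) One comparison network.** Their Lemmas 23 and 24 assemble the link from rescaled monomial networks of Damian et al. (2022). We sample the standard identity $h(g)=\int h''(c)\sigma(g-c)\,dc$ once.

**(iii) No complexity bound.** One integral over $[-1,1]$ replaces the Rademacher analysis and symmetrization in their Lemmas 25 and 26.

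## 5 Proof Overview

Weighting $\mathcal N(0,I_d)$ by $e^{\langle u,x\rangle}$ produces $\mathcal N(u,I_d)$. The labels feel this shift only through $\langle\beta,u\rangle$. For long prompts, therefore,
$$\widehat G(u)\approx G(\langle\beta,u\rangle),\qquad \nabla\widehat G(u)\approx G'(\langle\beta,u\rangle)\,\beta$$
for a single deterministic function $G$. Appendices A–F contain the complete proof.

### 5.1 Gradient Descent on the Attention Matrix

At initialization $u=\varepsilon x$, where $\varepsilon=1/(\rho\sqrt d)$. The update is close to a multiple of
$$\mathbb E[yG'(\varepsilon z)\beta x^\top]=\mathbb E[\sigma_*(Z)ZG'(\varepsilon Z)]\,P/r .$$
Since $\sigma_*$ is orthogonal to polynomials of degree below $k$, the scalar factor has order $\varepsilon^{k-1}$.

### 5.2 Feature Extraction by Softmax Attention

After Stage I, $u\approx\theta Px$ with $\theta=\tilde\Theta(r^{-1/2})$. Hence $g\approx G(\theta z)\approx G(0)+\delta z^\ell$, where $|\delta|=\tilde\Theta(r^{-\ell/2})$.

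### 5.3 Fitting the MLP Layer and Test Error Analysis

The link is a polynomial in $z^\ell$, so it is nearly a smooth function of $g$. Ridge regression fits this function with Lipschitz constant $\tilde O(r^{3\ell/4})$. That constant multiplies the two sampling errors, $T_2^{-1/2}$ and $N_{\rm test}^{-1/2}$.

## 6 Conclusion and Future Direction

Both stages of inference-time feature learning can be read from one scalar function. We have not optimized the pretraining requirements. We also leave open whether this architecture can learn even links from substantially fewer than $r^2$ examples.

# A Preliminaries

Throughout, $d$ is large. Implied constants and hidden powers of $L$ depend only on $\sigma_*$, the constants in the choice of $\rho$, and the bound on $\tau$. They never depend on the exponent $C$ of Theorem 1, which is chosen last.

An event holds *with high probability* (w.h.p.) if it fails with probability $d^{-\omega(1)}$. Polynomially many events with a common such bound hold simultaneously w.h.p.

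Let $A$ be a fixed matrix with at most $d$ rows. An input $x$ and its label $y$ satisfy, w.h.p.,
$$\|Ax\|\le L\|A\|_F,\qquad \|x\|_\infty\le L,\qquad \|x\|\le2\sqrt d,\qquad |y|\le\rho. \tag{A.1}$$
The first two bounds follow coordinatewise from $\mathbb P(|Z|>L)\le2e^{-L^2/2}$, and the third is the usual chi-squared bound. For the last, $|y|>\rho$ forces $|z|\gtrsim\rho^{1/D}\gtrsim L^{1/2+1/D}$. Taking $A=\beta^\top$ also gives $|z|\le L$ w.h.p.

# B In-Context Feature Extraction via Softmax Attention

A bar denotes clipping to $[-\rho,\rho]$. With $\zeta_1\sim\mathrm{Unif}\{\pm\tau\}$ independent of $Z$, define
$$Y_t=\sigma_*(Z+t)+\zeta_1,\qquad M(s,t)=\mathbb E\,e^{s\bar Y_t},\qquad G(t)=\partial_s\log M(1/\rho,t).$$
The variable $Z+t$ has density $\varphi(\cdot-t)$. Differentiating this density shows that $M$ is smooth, with
$$\partial_s^j\partial_t^iM(s,t)=\mathbb E\big[\bar Y_t^{\,j}\,e^{s\bar Y_t}\,\mathrm{He}_i(Z)\big]. \tag{B.1}$$

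**Lemma 7** (Gaussian shift). *Fix $\beta$ and a vector $u$ with $\|u\|\le1/L$. Then, w.h.p. over $N$ examples,*
$$|\widehat G(u)-G(\langle\beta,u\rangle)|=\tilde O(N^{-1/2}),\qquad \|\nabla\widehat G(u)-G'(\langle\beta,u\rangle)\beta\|=\tilde O(\sqrt{d/N}).$$

*Proof.* Put $w_i=e^{\bar y_i/\rho+\langle u,x_i\rangle}$ and $t=\langle\beta,u\rangle$. The density of $\mathcal N(u,I_d)$ relative to $\mathcal N(0,I_d)$ is proportional to $e^{\langle u,\cdot\rangle}$. Under $\mathcal N(u,I_d)$, a label has the law of $Y_t$. This gives the first identity below for every $u$, and differentiating in $u$ gives the second:
$$G(t)=\frac{\mathbb E[w_1\bar y_1]}{\mathbb Ew_1},\qquad 
G'(t)\beta=\frac{\mathbb E[w_1\bar y_1x_1]}{\mathbb Ew_1}-\frac{\mathbb E[w_1\bar y_1]\,\mathbb E[w_1x_1]}{(\mathbb Ew_1)^2}.$$
When no label is clipped, the same formulas with sample means give $\widehat G(u)$ and $\nabla\widehat G(u)$.

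Let $E_i$ be the event that $|y_i|\le\rho$, $|\langle u,x_i\rangle|\le1$ and $\|x_i\|_\infty\le L$. By (A.1), all the $E_i$ hold w.h.p. Each entry of $V_i=w_i\,(1,\bar y_i,x_i,\bar y_ix_i)$ has second moment $O(\rho^2)$ and is bounded by $e^2\rho L$ on $E_i$. By Cauchy–Schwarz, replacing $V_i$ with $V_i\mathbb I(E_i)$ changes its mean by $d^{-\omega(1)}$.

Hoeffding's inequality now puts every sample mean within $O(\rho L^2/\sqrt N)$ of its expectation, entrywise and w.h.p. All these entries are $\tilde O(1)$, and the sample and population means of $w_i$ are at least $e^{-2}$. Each coordinate of the two formulas therefore has error $\tilde O(N^{-1/2})$. ∎

**Lemma 8** (Three coefficients). *Each derivative of $G$ is bounded by a polynomial in $|t|$ that does not depend on $d$. Moreover:*

1. $g_0:=G(0)=(1+\tau^2+o(1))/\rho$.
2. $G^{(k)}(0)=c_k+o(1)$.
3. *The number $\gamma:=G^{(\ell)}(0)/\ell!$ satisfies $|\gamma|=\Theta(\rho^{1-j})$ for a fixed integer $j\ge1$. If $\ell=2$, then $G'(0)=0$.*

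*Proof.* For $0\le s\le1/\rho$ we have $e^{-1}\le e^{s\bar Y_t}\le e$ and $|\bar Y_t|\le|Y_t|$. By (B.1), each partial derivative of $M$ is then bounded by a fixed polynomial in $|t|$. Since $M\ge e^{-1}$, the same holds for $\log M$. This proves the first claim and bounds all Taylor remainders below.

By (A.1) and Cauchy–Schwarz, clipping changes each fixed moment $\mathbb E[Y_0^n\mathrm{He}_i(Z)]$ by only $d^{-\omega(1)}$.

(1) At $(0,0)$ we have $\partial_s\log M=\mathbb E\bar Y_0$, which has size $d^{-\omega(1)}$, and $\partial_s^2\log M=\operatorname{Var}\bar Y_0=1+\tau^2+o(1)$. Expand in $s$.

(2) Since $M(0,t)=1$, we have $\partial_s\log M(0,t)=\partial_sM(0,t)$. By (B.1), its $k$-th derivative at $t=0$ is $c_k+o(1)$. Moving $s$ to $1/\rho$ changes this by $O(1/\rho)$.

(3) If $\ell=2$, then $\sigma_*$ is even, so $M$ and $G$ are even in $t$. For either value of $\ell$ it follows that
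$$\partial_t^\ell\log M(s,0)=Q(s)/M(s,0),\qquad Q(s):=\mathbb E[e^{s\bar Y_0}\mathrm{He}_\ell(Z)].$$
By Lemma 3 there is a least $j\ge1$ with $q:=\mathbb E[\sigma_*(Z)^j\mathrm{He}_\ell(Z)]\neq0$. By the binomial theorem, $\mathbb E[Y_0^n\mathrm{He}_\ell(Z)]$ is $0$ for $n<j$ and $q$ for $n=j$. Taylor's theorem gives
$$Q(1/\rho)=O(\rho^{-j}),\qquad Q'(1/\rho)=\frac{q\,\rho^{1-j}}{(j-1)!}+O(\rho^{-j}).$$
Hence $G^{(\ell)}(0)=Q'/M-Q\,\partial_sM/M^2$, evaluated at $(1/\rho,0)$, has magnitude $\Theta(\rho^{1-j})$. ∎

Set $\kappa=L^{-D-4}$. Appendix C shows that Stage I produces a matrix of the form
$$\Gamma=\rho\theta(P+\Delta),\qquad \|\Delta\|_F\le\kappa,\qquad \frac{\kappa|\gamma|}{4\sqrt r}\le\theta\le\frac{\kappa|\gamma|}{\sqrt r}. \tag{B.2}$$
For such a matrix put $\delta=\gamma\theta^\ell$. By Lemma 8, $|\delta|=\tilde\Theta(r^{-\ell/2})$ and $|\delta|=O(\kappa)$.

**Proposition 9.** *Fix $\Gamma$ satisfying (B.2). On a fresh prompt of length $N\ge r^\ell L^C$, w.h.p.,*
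$$g=G(\langle\beta,\Gamma x\rangle/\rho)+\tilde O(N^{-1/2}), \tag{B.3}$$
$$(g-g_0)/\delta=z^\ell+O(L^{-D-1}). \tag{B.4}$$

*Proof.* By (A.1), the vector $u=\theta(P+\Delta)x$ has norm at most $2\theta\sqrt rL\le1/L$. Lemma 7, applied conditionally on $(\beta,x)$, gives (B.3).

Next, $\langle\beta,u\rangle=\theta(z+\langle\beta,\Delta x\rangle)$, where $|z|\le L$ and $|\langle\beta,\Delta x\rangle|\le\kappa L$. Lemma 8 gives $G(t)=g_0+\gamma t^\ell+O(|t|^{\ell+1})$ for $|t|\le1$. Therefore
$$(g-g_0)/\delta=z^\ell+O(\kappa L^2)+O(\theta L^3/|\gamma|)+\tilde O\big(\sqrt{r^\ell/N}\big).$$
For large $C$, all three errors are $O(\kappa L^3)=O(L^{-D-1})$. ∎

# C Optimizing the Attention Matrix

Let $m_+$ be the number of $j$ with $v_j=1$. Since $m\to\infty$, we have $m_+\ge m/4$ with probability $1-o(1)$.

**Proposition 10.** *For a suitable deterministic $\eta_1>0$ and $\lambda_1=1/\eta_1$, the matrix $\Gamma^*$ satisfies (B.2) with probability $1-o(1)$.*

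*Proof.* At initialization $u=\varepsilon x$ with $\varepsilon=1/(\rho\sqrt d)$, so $\|u\|\le2/\rho\le1/L$ w.h.p. By Lemmas 7 and 8(1), w.h.p. every Stage I prompt has $g=g_0+\tilde O(d^{-1/2})\in(0,1)$. Thus $f_{\rm TF}=\alpha m_+g$ near the initial matrix. The choice $\lambda_1=1/\eta_1$ cancels that matrix in the update, leaving
$$\Gamma^*=\frac{\eta_1\alpha m_+}{\rho}\,W,\qquad W=\widehat{\mathbb E}_1\big[(y-\alpha m_+g)\,\nabla\widehat G(\varepsilon x)\,x^\top\big].$$

Let $X=yG'(\varepsilon z)\beta x^\top$. Lemma 7 and (A.1) give, w.h.p.,
$$\|W-\widehat{\mathbb E}_1X\|_F=\tilde O\big(d/\sqrt{N_{\rm pt}}+\alpha m\sqrt d\big).$$
Since $\mathbb E\|X\|_F^2=O(d)$, Markov's inequality gives $\|\widehat{\mathbb E}_1X-\mathbb EX\|_F\le L\sqrt{d/T_1}$ with probability $1-o(1)$.

Given $\beta$, the vector $x-z\beta$ is centered and independent of $(z,y)$. Also $\mathbb E\beta\beta^\top=P/r$. Hence
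$$\mathbb EX=\mu P/r,\qquad \mu=\mathbb E[\sigma_*(Z)ZG'(\varepsilon Z)].$$
The moment $\mathbb E[\sigma_*(Z)Z^i]$ is $0$ for $i<k$ and $c_k$ for $i=k$. Expanding $G'$ to order $k-1$ and using Lemma 8(2), we get
$$\mu=\frac{c_kG^{(k)}(0)}{(k-1)!}\,\varepsilon^{k-1}+O(\varepsilon^k)=\frac{c_k^2+o(1)}{(k-1)!}\,\varepsilon^{k-1}>0.$$

Consequently $W=(\mu/r)(P+\Delta)$, where
$$\|\Delta\|_F=\tilde O\Big(rd^{(k-1)/2}\big(d/\sqrt{N_{\rm pt}}+\alpha m\sqrt d+\sqrt{d/T_1}\big)\Big)\le\kappa$$
for large $C$. Take $\eta_1=\rho^2\sqrt r\,\kappa|\gamma|/(\alpha m\mu)$. Then (B.2) holds with $\theta=(m_+/m)\kappa|\gamma|/\sqrt r$. ∎

# D Optimizing the MLP Layer

From now on, fix $v$ and the Stage I data so that (B.2) holds and $m_+\ge m/4$. Write
$$\phi(g)=\big(\sigma(v_jg+b_j)\big)_{j\le m},\qquad F_a(g)=\langle a,\phi(g)\rangle .$$

**The target.** By Lemma 3, $\sigma_*(z)=p(z^\ell)$ for a polynomial $p$ of degree $D/\ell$. Fix a smooth function $\chi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Define
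$$h(g)=p\Big(\frac{g-g_0}\delta\Big)\,\chi\Big(\frac{g-g_0}{\delta L^2}\Big).$$
It is supported in the interval $I=\{g:|g-g_0|\le3|\delta|L^2\}\subset(-1,1)$. We have $p'=O(L^D)$ on $[-2L^\ell,2L^\ell]$. So by (B.4), a fresh prompt of length at least $r^\ell L^C$ satisfies, w.h.p.,
$$g\in I\qquad\text{and}\qquad h(g)=\sigma_*(z)+O(1/L). \tag{D.1}$$

Since $h''=\tilde O(\delta^{-2})$ and $|I|=\tilde O(|\delta|)$, we have $S:=\int(h'')^2=\tilde O(r^{3\ell/2})$. Choose a constant $C_1$, the same for all $\theta$ in (B.2), such that
$$\Lambda:=r^{3\ell/4}L^{C_1}\ge L\sqrt S,$$
and set $\lambda_2=m/\Lambda^2$. Note that $|h'|\le\int|h''|\le\sqrt{2S}\le\Lambda$.

**Proposition 11.** *Let $J(a)=\widehat{\mathbb E}_2(F_a(g)-\sigma_*(z))^2+\lambda_2\|a\|^2$. Then $J(a^*)\le1/L$ with probability $1-o(1)$.*

*Proof.* W.h.p. every Stage II prompt satisfies (D.1). Condition on these prompts and their feature vectors, so that only $b$ and the query noises remain random. Define
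$$a_j'=\frac2{m_+}\,\mathbb I(v_j=1)\,h''(-b_j).$$
For $g\in I$, the value $F_{a'}(g)$ is a sum of $m_+$ independent terms, and
$$\mathbb EF_{a'}(g)=\int h''(c)\sigma(g-c)\,dc=h(g),\qquad 
\operatorname{Var}F_{a'}(g)\le\frac{2|I|^2S}{m_+},\qquad \mathbb E\|a'\|^2=\frac{2S}{m_+}.$$
As $|I|^2S=\tilde O(r^{\ell/2})$, the bound on $m$ and (D.1) give $\mathbb EJ(a')=O(L^{-2})$.

Put $\xi=\widehat{\mathbb E}_2[\zeta\phi(g)]$. Since $\|\phi(g)\|^2\le4m$ on $I$, we have $\mathbb E\|\xi\|^2\le4m\tau^2/T_2$. Up to an additive constant, twice the ridge objective is $J(a)-2\langle a,\xi\rangle$. Moreover, $2|\langle a,\xi\rangle|\le J(a)/2+2\|\xi\|^2/\lambda_2$ for every $a$. Comparing the objective at $a^*$ and $a'$ therefore yields
$$J(a^*)\le3J(a')+8\|\xi\|^2/\lambda_2 .$$
The right side has mean $O(L^{-2}+\Lambda^2/T_2)=O(L^{-2})$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 1, part 1.** Proposition 11 gives $\widehat{\mathbb E}_2|f_{\rm TF}-\sigma_*(z)|\le L^{-1/2}$ and $\|a^*\|\le\Lambda/\sqrt m$. ∎

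# E Inference-Time Estimation Error Analysis

The learned readout $F=F_{a^*}$ has Lipschitz constant at most $\|a^*\|_1\le\Lambda$.

## E.1 Error at the Pretraining Length

Let $\Phi$ be the distribution function of $g$ on a fresh prompt of length $N_{\rm pt}$, and let $\widehat\Phi$ be its empirical version from Stage II. Each $\widehat\Phi(c)$ has mean $\Phi(c)$ and variance at most $1/(4T_2)$. By Markov's inequality, with probability at least $1-1/L$,
$$\int_{-1}^1|\widehat\Phi-\Phi|\le L/\sqrt{T_2}.$$

Fix a training outcome on which this bound and the events of Appendix D hold. Let $\psi=|F-h|$ on $[-1,1]$, extended continuously by constants. It is $2\Lambda$-Lipschitz, and $\widehat{\mathbb E}_2\psi(g)=o(1)$ by part 1 and (D.1). Since $\psi(g)=\psi(-1)+\int_{-1}^1\psi'(c)\,\mathbb I(g>c)\,dc$, we obtain the classical one-dimensional transport bound
$$\mathbb E\psi(g)=\widehat{\mathbb E}_2\psi(g)+\int_{-1}^1\psi'\,(\widehat\Phi-\Phi)\le o(1)+\frac{2\Lambda L}{\sqrt{T_2}}=o(1). \tag{E.1}$$

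## E.2 Error at a General Length

**Proof of Theorem 1, part 2.** Give one fresh pair $(\beta,x)$ two contexts, of lengths $N_{\rm pt}$ and $N_{\rm test}$. Call their attention outputs $g$ and $g'$. By (B.3) and (D.1), w.h.p. both lie in $I$, and
$$|g'-g|=\tilde O\big(N_{\rm test}^{-1/2}+N_{\rm pt}^{-1/2}\big),$$
$$|F(g')-\sigma_*(z)|\le\Lambda|g'-g|+\psi(g)+O(1/L). \tag{E.2}$$
Both lengths are at least $r^{3\ell/2}L^C$, so the first term on the right is uniformly $o(1)$ for large $C$. The second has mean $o(1)$ by (E.1).

It remains to handle the exceptional event. The output $g'$ is a convex combination of labels, so $|F(g')|\le\Lambda(1+\max_i|y_i|)$. Thus $F(g')-\sigma_*(z)$ has second moment polynomial in $d$. By Cauchy–Schwarz, the exceptional event contributes $d^{-\omega(1)}$ to the expected error. ∎

## E.3 The Shorter Context

**Proof of Corollary 6.** Inequality (E.2) needs a Lipschitz constant for $F$ only on $I$, and Proposition 9 already allows $N\ge r^\ell L^C$. It therefore suffices to show that $F$ is $\tilde O(r^{\ell/2})$-Lipschitz on $I$.

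The slope of $F$ jumps by $a_j^*$ at the point $-v_jb_j$, which is uniform on $[-1,1]$. With probability $1-o(1)$, at most $mL|I|$ of these points lie in $I$. Any two slopes on $I$ then differ by at most
$$\sqrt{mL|I|}\,\|a^*\|\le\Lambda\sqrt{L|I|}=\tilde O(r^{\ell/2}).$$

With probability $1-o(1)$, each of $[0,1]$ and $[3,4]$ contains $z$ for a constant fraction of the Stage II prompts. By Proposition 11, at most a fraction $1/L$ of these $T_2$ prompts have $|F(g)-\sigma_*(z)|>1$. So each interval supplies a prompt with $F(g)=O(1)$. By (B.4), their two outputs lie in $I$ and are at least $|\delta|$ apart. The average slope between them is $O(1/|\delta|)=\tilde O(r^{\ell/2})$. Hence every slope on $I$ is $\tilde O(r^{\ell/2})$. ∎

# F Auxiliary Lemma

**Proof of Lemma 3.** A high power of $\sigma_*$ is dominated by its tails. In each case we write the relevant moment as $\int_0^\infty q_n\varphi$, where $q_n\ge\sigma_*^{2n}$ on a fixed half-line $[R,\infty)$.

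If $\sigma_*$ is even, consider $\mathbb E[\sigma_*(Z)^{2n}\mathrm{He}_2(Z)]$. Take $q_n(z)=2(z^2-1)\sigma_*(z)^{2n}$ and $R=2$.

Otherwise, consider $\mathbb E[\sigma_*(Z)^{2n+1}Z]$. Take $q_n(z)=z(A^{2n+1}-B^{2n+1})$, where $A=\sigma_*(z)$ and $B=\sigma_*(-z)$. The polynomial $A-B$ is odd and nonzero. After changing the sign of $\sigma_*$ if necessary, $A-B\ge2$ on $[R,\infty)$ for some $R\ge1$. On that half-line,
$$A^{2n+1}-B^{2n+1}=\tfrac12(A-B)(A^{2n}+B^{2n})+\tfrac12(A+B)(A^{2n}-B^{2n})\ge A^{2n},$$
because $A^{2n}-B^{2n}$ has the sign of $A+B$ when $A>B$.

In both cases there is a constant $K$ with $|q_n|\le K^n$ on $[0,R]$ for all $n\ge1$. Since $\sigma_*$ is nonconstant, $\sigma_*^2\ge2K$ on some interval in $[R,\infty)$, of Gaussian measure $c>0$. Therefore
$$\int_0^\infty q_n\varphi\ge c(2K)^n-K^n>0$$
for large $n$.

This proves $\ell=1$ when $\sigma_*$ is not even, and $\ell\le2$ when it is even. In the even case, every function of $\sigma_*$ is even and hence orthogonal to $\mathrm{He}_1$, so $\ell=2$. ∎
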